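\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Size Penalties and Unbounded Negative Weights]{Correlation Clustering with Size Penalties and Unbounded Negative Weights: The Approximation Threshold is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\base}{base}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\st}{\colon\,}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\caze}[2]{\textbf{Case {#1}:} \textit{#2}}
\newcommand{\wpp}{w^+}
\newcommand{\wmm}{w^-}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
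\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\begin{document}
\begin{abstract}
We study the correlation-clustering model of Puleo and Milenkovic, in which negative weights may be large and vertices pay penalties for lying in large clusters. We prove two results. First, we give a randomized $(2+\epsilon)$-approximation algorithm for arbitrarily large negative weights and arbitrary nondecreasing size penalties, including hard size bounds. The factor $2$ is optimal under the Unique Games Conjecture. Second, when the negative weights are bounded by a constant, we obtain the ratio $5/3+\epsilon$. This improves on the best previous ratio, $1.7537+\epsilon$, even for unweighted graphs with a uniform hard size bound.
\end{abstract}
\maketitle

\section{Introduction}
Correlation clustering, as formulated by Bansal, Blum, and Chawla~\cite{BBC}, asks for a partition of a set of objects that agrees as well as possible with given pairwise judgments of similarity. We use the weighted formulation of Ailon, Charikar, and Newman~\cite{ACN}. The objects are the vertices of a complete graph $G$. An edge $e$ costs $\wpp_e$ if its endpoints are separated and $\wmm_e$ if they share a cluster, and the total cost is to be minimized. The weights obey the \emph{probability constraints} if $\wpp_e+\wmm_e=1$ for all $e$, and the instance is \emph{unweighted} if in addition every weight is $0$ or $1$.

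For unweighted instances, Charikar, Guruswami, and Wirth~\cite{CGW} obtained the ratio $4$ by rounding a linear program. Better roundings of the same program gave $2.5$~\cite{ACN} and $2.06$~\cite{CMSY}. Cohen-Addad, Lee, and Newman~\cite{CLN} went below $2$ using the Sherali--Adams hierarchy. Preclustering~\cite{CLLN} and the cluster LP~\cite{clusterLP} brought further progress, and Garc\'ia-Soriano and Schohn~\cite{GS} reached $1.3865+\epsilon$, also under the probability constraints; see also the recent preprint~\cite{beyond}.

Puleo and Milenkovic~\cite{PM} extended the model in two directions. They allowed all weights with $\wpp_e\le1$, $\wmm_e\le\tau$, and $\wpp_e+\wmm_e\ge1$. They also charged each vertex $v$ a penalty $\mu_v$ for every unit by which the size of its cluster exceeds a bound $K+1$. Their main theorem gives the ratio $5-1/\tau$ when there are no penalties. With a hard size bound it gives $6$ for $\tau=1$ and about $6.275$ as $\tau\to\infty$. In general the ratio is at least $\mu^*=\max_{u\ne v}(\mu_u+\mu_v)$.

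Later work has treated special cases of each extension. For unweighted instances with a uniform hard size bound, Ji, Cheng, Tan, and Zhao~\cite{Ji} obtained the ratio $5.37$. Ma, Chen, Chen, Lin, Ma, and Wang~\cite{Ma} recently lowered this to $356/203+\epsilon\approx1.7537+\epsilon$ by rounding the cluster LP and splitting oversized clusters.

Large negative weights have been studied without size bounds. A result of Jafarov, Kalhan, Makarychev, and Makarychev~\cite{JKMM} gives the ratio $3$ when every edge is either positive with weight $1$ or negative with weight at least $1$. In \emph{constrained} correlation clustering, an unweighted instance comes with pairs that must be separated, which amounts to setting $\wmm_e=\infty$, and pairs that must be joined. Here van Zuylen and Williamson~\cite{VZW} obtained the ratio $3$, Azizeddin, Kipouridis, and Varma~\cite{AKV} went below $16/7$, and Cao and Xu~\cite{CX} reached $2+\epsilon$.

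There is also a lower bound. In \emph{cluster deletion}, every edge has $(\wpp_e,\wmm_e)=(1,0)$ or $(0,\infty)$. Assuming the Unique Games Conjecture, this problem is NP-hard to approximate within any constant factor below $2$, as was shown independently in~\cite{Adriaens,AKV,CX}. For the full Puleo--Milenkovic model, we are not aware of any improvement on the ratios of~\cite{PM}.

\section{Our Contributions}
Our main result closes the gap between the upper bounds of~\cite{PM} and the lower bound of $2$. Suppose that a vertex $v$ pays $P_v(s)$ when its cluster has size $s$, and that
\begin{itemize}
\item $\wpp_e\le1$ and $\wpp_e+\wmm_e\ge1$ for every edge $e$, and
\item every $P_v$ is nondecreasing, with $P_v(1)=0$.
\end{itemize}
For every fixed $\epsilon>0$, Theorem~\ref{thm:two} gives a polynomial-time algorithm with expected approximation ratio $2+\epsilon$. Negative weights and penalties may be arbitrarily large or infinite. The model of~\cite{PM} is the case $P_v(s)=\mu_v\max\{0,s-K-1\}$. Infinite penalties express hard size bounds, which may differ from vertex to vertex and are never violated. Since cluster deletion is a special case, no smaller constant is possible, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

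Our second result shows that the factor $2$ is needed only for unbounded negative weights. If $\wmm_e\le\tau$ for a fixed $\tau$, then Theorem~\ref{thm:fivethirds} gives the ratio $5/3+\epsilon$, again with arbitrary penalties. Table~\ref{tab:ratios} compares these ratios with earlier ones. We do not improve the results for probability constraints without size bounds, nor the ratio $3/2$ known for unweighted instances with clusters of size at most three (see~\cite{Ma}).

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Weights & Size constraint & Previous ratio & This paper\\\hline
$\tau=\infty$ & none & $5$ \cite{PM} & $2+\epsilon$\\
$\tau=\infty$ & hard & $\approx6.275$ \cite{PM} & $2+\epsilon$\\
$\tau=\infty$ & soft & grows with $\mu^*$ \cite{PM} & $2+\epsilon$\\\hline
$\tau$ fixed & soft & grows with $\mu^*$ \cite{PM} & $5/3+\epsilon$\\
$\tau=1$ & hard & $6$ \cite{PM} & $5/3+\epsilon$\\
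unweighted & hard & $1.7537+\epsilon$ \cite{Ma} & $5/3+\epsilon$
\end{tabular}
\vspace{0.1in}
\caption{Approximation ratios, where $\tau$ bounds the negative weights.}
\label{tab:ratios}
\end{table}

Both algorithms round a Sherali--Adams relaxation that records cluster sizes, as in~\cite{CLLN,clusterLP,CX}. Both sample clusters by the conditioning method of~\cite{BRS,RT}, which was brought to correlation clustering in~\cite{CLN}. Such samples have the right pair probabilities only on average, and this is not enough when a few pairs carry huge weights. Cao and Xu~\cite{CX} deal with forbidden pairs by recursively splitting each sample. We instead thin each sample so that the necessary bound holds for every pair, and we repeatedly insert thinned samples into a current clustering. Insertion is the local-search move of Cohen-Addad et al.~\cite{local}. The new ingredient is an insertion rule that favors one randomly chosen current cluster, and thereby recovers what the thinning loses.

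\section{A Labeling Relaxation}\label{sec:lp}
We write $V=V(G)$, $n=|V|$, and $z_+=\max\{z,0\}$. Sums over $vw$ run over unordered pairs of distinct vertices. Throughout, $\delta\in(0,1/4]$ is a small rational constant, and the constants hidden in $O(\cdot)$ are absolute.

\begin{assumption}\label{asu:main}
The graph $G$ is complete. Every edge has $0\le\wpp_e\le1$ and $1-\wpp_e\le\wmm_e\le\infty$. Every $P_v\colon\{0,\dots,n\}\to[0,\infty]$ is nondecreasing and has $P_v(1)=0$. All finite values are rational.
\end{assumption}

Let $\cost(\cee)$ be the sum of the edge costs and penalties of a clustering $\cee$, and let $\opt$ be its minimum. The clustering into singletons costs at most $n^2/2$, and we never return anything more expensive. We may therefore replace infinite values by $n^2$. A clustering of cost less than $1/2$ must join exactly the pairs with $\wpp_e>1/2$. After testing this candidate, we may assume that $\opt\ge1/2$.

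Let $\base(\cee)\le\cost(\cee)$ be the cost of $\cee$ under the weights $(\wpp_e,1-\wpp_e)$ with no penalties. We put $\wpp_{vv}=1$, $\wpp(v,C)=\sum_{z\in C}\wpp_{vz}$, and $d_v=\wpp(v,V)$. To \emph{isolate} $v$ is to move it to a singleton cluster. This increases no penalty, and increases the cost by at most $d_v$.

We first confine each vertex to a bounded number of possible clusters. The construction uses the degree and common-neighborhood tests of preclustering~\cite{CLLN}.

\begin{lemma}\label{lem:labels}
Let $M=\lceil10/\delta^8\rceil$. In randomized polynomial time one can find a set $\Lambda$ of at most $2n$ \emph{labels} and nonempty sets $V_\ell\subseteq V$, for $\ell\in\Lambda$, such that:
\begin{enumerate}
\item every vertex lies in at most $M$ of the sets $V_\ell$;
\item $|V_\ell|\le Md_v$ whenever $v\in V_\ell$;
\item there is a clustering, of expected cost at most $(1+100\delta)\opt$, whose nonsingleton clusters $C$ can be given distinct labels $\ell$ with $C\subseteq V_\ell$.
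\end{enumerate}
\end{lemma}
\begin{proof}
For the analysis, let $\cee$ minimize $\cost(\cee)-\delta\sum_{\{v\}\in\cee}(d_v-1)$. The sum is at most $2\cost(\cee)$, so $\cost(\cee)\le\opt/(1-2\delta)\le(1+4\delta)\opt$. Isolating a vertex $v$ of a nonsingleton cluster $C\in\cee$ increases the cost by at most $2\wpp(v,C)-|C|-1$. By minimality, this is at least $\delta(d_v-1)$. Thus
\begin{equation}\label{eq:dense}
2\wpp(v,C)\ge|C|+\delta d_v,\qquad\text{and hence}\qquad |C|/2\le d_v\le|C|/\delta.
\end{equation}
We create two kinds of labels, discarding those whose sets are empty.

\textbf{Labels from a rough clustering.} Under the probability constraints there is a polynomial-time $4$-approximation~\cite{CGW,PM}, so we can find $\cee_0$ with $\base(\cee_0)\le4\,\opt$. Every $Q\in\cee_0$ is a label, with
\[
Q'=\{z\in Q\st d_z\le2|Q|/\delta\},\qquad V_Q=\{v\st\wpp(v,Q')\ge|Q|/8+\delta d_v/2\}.
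\]
The sets $Q'$ are disjoint, so a vertex lies in at most $2/\delta$ sets $V_Q$. Since $\sum_v\wpp(v,Q')\le2|Q|^2/\delta$, we have $|V_Q|\le16|Q|/\delta\le128d_v/\delta$ for $v\in V_Q$.

Call a nonsingleton $C\in\cee$ \emph{matched} if some $Q\in\cee_0$ has $|C\cap Q|\ge3|C|/4$ and $|C\cap Q|>|Q|/2$, and \emph{unmatched} otherwise. If $C$ is matched, then \eqref{eq:dense} gives $C\cap Q\subseteq Q'$, and every $v\in C$ satisfies
\[
\wpp(v,Q')\ge\wpp(v,C)-|C|/4\ge|C|/4+\delta d_v/2\ge|Q|/8+\delta d_v/2.
\]
So $C\subseteq V_Q$, and we give $C$ the label $Q$. No label is used twice.

If $C$ is unmatched, then either every $Q$ contains fewer than $3|C|/4$ vertices of $C$, or some $Q$ has $|Q-C|\ge|C\cap Q|\ge3|C|/4$. In both cases $\cee$ and $\cee_0$ disagree on at least $|C|^2/4$ ordered pairs whose first vertex is in $C$. An edge on which they disagree contributes $1$ to $\base(\cee)+\base(\cee_0)\le6\,\opt$. Therefore
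\begin{equation}\label{eq:unmatched}
\sum_{C\text{ unmatched}}|C|^2\le48\,\opt.
\end{equation}

\textbf{Random labels.} Let $N(u)$ consist of the vertices $v$ with
\[
\sum_{z\st d_z\le(2/\delta)\min\{d_u,d_v\}}\wpp_{uz}\wpp_{vz}\ge\frac\delta2(d_u+d_v).
\]
This relation is symmetric and implies $d_u\le2d_v/\delta$. Summing over $v\in N(u)$ gives $|N(u)|\delta d_u/2\le2d_u^2/\delta$, so $|N(u)|\le4d_u/\delta^2$. Since $\wpp_{uz}\wpp_{vz}\ge\wpp_{uz}+\wpp_{vz}-1$, it follows from \eqref{eq:dense} that $C\subseteq N(u)$ whenever $u$ lies in a nonsingleton cluster $C\in\cee$.

Make each vertex $u$ a label independently with probability $\min\{1,1/(\delta^3d_u)\}$. A vertex $v$ lies in $N(u)$ for at most $8/\delta^6$ labels $u$ in expectation. Call $v$ \emph{overloaded} if this number exceeds $8/\delta^8$, which has probability at most $\delta^2$. Let $V_u$ be $N(u)$ without the overloaded vertices. Then $|V_u|\le8d_v/\delta^3$ for $v\in V_u$, and the first two claims follow.

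By \eqref{eq:dense}, an unmatched cluster $C$ contains no label $u$ with probability at most $e^{-1/\delta^2}\le\delta^2$. If this happens, isolate all its vertices. Otherwise, isolate its overloaded vertices and give the rest a label $u\in C$. The expected increase in cost is at most $2\delta^2\sum_{v\in C}d_v\le2\delta|C|^2$. Now \eqref{eq:unmatched} gives the third claim.
\end{proof}

Let $\Lambda_v=\{\ell\st v\in V_\ell\}$. We describe a labeled clustering by \emph{variables} $\sigma_v\in\Lambda_v\cup\{\bot_v\}$ and $s_\ell\in\{0,\dots,n\}$. Here $\sigma_v$ is the label of $v$, the private symbol $\bot_v$ indicates a singleton, and $s_\ell$ is the number of vertices with label $\ell$. Let $X_{v\ell}$ be the indicator of $\sigma_v=\ell$.

Figure~\ref{fig:LP} shows the Sherali--Adams relaxation of level $r$. Its unknowns are the probabilities $\Pr(Z=\xi)$, where $Z$ is a set of at most $r$ variables and $\xi$ is an assignment to $Z$. We use the abbreviations
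\[
y_{vw}=\Pr(\sigma_v=\sigma_w),\qquad x_{vw}=1-y_{vw},\qquad \pen_v=\sum_{\ell}\ex[X_{v\ell}P_v(s_\ell)].
\]
\begin{figure}[ht]
\[
\begin{aligned}
&\text{minimize}&&\sum_{vw}(\wpp_{vw}x_{vw}+\wmm_{vw}y_{vw})+\sum_v\pen_v\\
&\text{subject to}&&\text{$\Pr(Z=\cdot)$ is a probability distribution for each $Z$,}\\
&&&\text{any two of these agree on their common variables,}\\
&&&\sum_{v\in V_\ell}\Pr(Z=\xi,\ \sigma_v=\ell)=\xi(s_\ell)\Pr(Z=\xi)\quad(s_\ell\in Z,\ |Z|<r).
\end{aligned}
\]
\caption{The labeling relaxation.}
\label{fig:LP}
\end{figure}

Fix an optimal solution, and call its value $\lp$. By Lemma~\ref{lem:labels}, the expectation of $\lp$ over the choice of labels is at most $(1+100\delta)\opt$. Each expectation taken in the LP solution below involves a number of variables bounded in terms of $\delta$. We choose the constant $r$ larger than this bound, so that the usual rules of probability apply. In particular, $x$ satisfies the triangle inequality. We put
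\[
\rho_v=\frac1{d_v}\sum_w\wpp_{vw}x_{vw},\qquad\text{so that}\qquad\sum_vd_v\rho_v\le2\,\lp.
\]

A set $V_\ell$ may meet unboundedly many others. The next lemma removes this difficulty by letting each vertex discard some of its labels.

\begin{lemma}\label{lem:prune}
One can choose for each $v$ a subset of $\Lambda_v$, the labels \emph{accepted} by $v$, with the following properties. Call two labels \emph{neighbors} if some vertex accepts both. Call an edge \emph{live} if its endpoints accept a common label, and \emph{dead} otherwise.
\begin{enumerate}
\item The number of neighbors of a label is bounded in terms of $\delta$.
\item There are $\kappa_{vw}\ge0$ with $\sum_{vw}\kappa_{vw}\le4\delta\,\lp$ such that dead edges satisfy $y_{vw}\le1/2+\kappa_{vw}$ and live edges satisfy
\[
y_{vw}\le\kappa_{vw}+\sum_{\ell\text{ accepted by }v\text{ and }w}\ex[X_{v\ell}X_{w\ell}].
\]
\end{enumerate}
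\end{lemma}
\begin{proof}
Let $\zeta=\delta/M^3$, and \emph{link} $\ell$ to $\ell'$ if $|V_\ell\cap V_{\ell'}|\ge\zeta\max\{|V_\ell|,|V_{\ell'}|\}$. Since $\sum_{\ell'}|V_\ell\cap V_{\ell'}|\le M|V_\ell|$, a label is linked to at most $M/\zeta$ labels. The links within $\Lambda_v$ divide it into connected components. Let $v$ accept the labels of one component that is most likely to contain $\sigma_v$. Neighbors are joined by a path of fewer than $M$ links, which proves the first claim.

Let $A_v$ be the set of vertices $w$ for which $\Lambda_v\cap\Lambda_w$ contains two unlinked labels. This relation is symmetric, and $|A_v|\le M^2\zeta\cdot Md_v=\delta d_v$. Let $\gamma_v$ be the probability that $\sigma_v$ is a label of $\Lambda_v$ that $v$ does not accept. Put $\kappa_{vw}=\gamma_v+\gamma_w$ if $w\in A_v$, and $\kappa_{vw}=0$ otherwise.

For $w\in A_v$, the bounds on $y_{vw}$ are immediate. For $w\notin A_v$, the set $\Lambda_v\cap\Lambda_w$ lies in a single component for $v$ and in a single component for $w$. If both components are accepted, no term of $y_{vw}$ is lost. Otherwise $vw$ is dead, and $y_{vw}\le1/2$ because an unaccepted component has probability at most $1/2$.

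Finally, suppose that $\gamma_v>0$, so that $v\in A_v$. Every component for $v$ has probability at most $1-\gamma_v$, and so $x_{vw}\ge\gamma_v$ for all $w\notin A_v$. Hence $\rho_v\ge(1-\delta)\gamma_v\ge\gamma_v/2$. It follows that $\sum_{vw}\kappa_{vw}\le\delta\sum_vd_v\gamma_v\le4\delta\,\lp$.
\end{proof}

We next explain how to sample a set from the LP solution. Let $Z$ be a set of variables, let $\emptyset\ne W\subseteq V$, and for $v\in W$ let $Y_v\in\{0,1\}$ be a function of $Z$ and $\sigma_v$. Draw the values of $Z$, put $p_v=\ex[Y_v\mid Z]$, and apply Srinivasan's dependent rounding~\cite{Srinivasan} to $p$. In polynomial time, this produces a set $S\subseteq W$ with
\begin{equation}\label{eq:dep}
\Pr(v\in S\mid Z)=p_v,\qquad\Pr(v,w\in S\mid Z)\le p_vp_w,\qquad|S|\le\Big\lceil\sum_vp_v\Big\rceil
\end{equation}
for all distinct $v,w$. We call $S$ a \emph{sample of $Y$ with seeds $Z$}. Its \emph{error} on $vw$ is
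\[
c_{vw}=\ex\,|\Cov(Y_v,Y_w\mid Z)|+\ex\big[p_vp_w-\Pr(v,w\in S\mid Z)\big].
\]
Any two of $\Pr(v,w\in S)$, $\ex[p_vp_w]$, and $\ex[Y_vY_w]$ differ by at most $c_{vw}$. Let $\nu_v(Z)=\ex\Var(Y_v\mid Z)$, which cannot increase when $Z$ grows. For $\eta\in(0,1]$ and $Z^*\supseteq Z$, put
\begin{equation}\label{eq:beta}
\beta_v=\eta\,\nu_v(Z)+\eta^{-1}\big(\nu_v(Z)-\nu_v(Z^*)\big).
\end{equation}
The following is a form of the variance argument of~\cite{BRS,RT}.

\begin{lemma}\label{lem:cov}
One can find $z\in W$ such that $\sum_{vw}c_{vw}\le|W|\sum_{v\in W}\beta_v$ whenever $Z^*\supseteq Z\cup\{\sigma_z\}$.
\end{lemma}
\begin{proof}
Expanding the inequality $\Var(|S|\mid Z)\ge0$ gives
\[
2\sum_{vw}\big(p_vp_w-\Pr(v,w\in S\mid Z)\big)\le\sum_v\Var(Y_v\mid Z).
\]
Hence $\sum_{vw}c_{vw}\le\sum_{(v,w)\in W^2}\ex\,|\Cov(Y_v,Y_w\mid Z)|$, where the diagonal is included. Replacing $Y_v$ by $\ex[Y_v\mid Z,\sigma_w]$ does not change this covariance. The Cauchy--Schwarz inequality and the law of total variance therefore give
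\[
\ex\,|\Cov(Y_v,Y_w\mid Z)|\le\eta\,\nu_w(Z)+\eta^{-1}\big(\nu_v(Z)-\nu_v(Z\cup\{\sigma_w\})\big).
\]
Sum over $v$ and $w$, and let $z$ minimize $\sum_v\nu_v(Z\cup\{\sigma_z\})$.
\end{proof}

For each label $\ell$, we apply this with $W=V_\ell$, $Y_v=X_{v\ell}$, $\eta=\delta/M^2$, and sets $Z_\ell\subseteq Z^*_\ell$ chosen below. We denote the resulting objects by $S_\ell$, $p_{v\ell}$, $c^\ell_{vw}$, $\nu_{v\ell}$, and $\beta_{v\ell}$. Quantities involving a vertex outside $V_\ell$ are zero.

\begin{lemma}\label{lem:seeds}
In polynomial time one can find sets $Z_\ell\subseteq Z_\ell^*$, of size bounded in terms of $\delta$, such that $s_\ell\in Z_\ell$, such that $Z_{\ell'}\subseteq Z^*_\ell$ for every neighbor $\ell'$ of $\ell$, and such that
\[
\sum_\ell\sum_{vw}c^\ell_{vw}\le\sum_\ell|V_\ell|\sum_{v\in V_\ell}\beta_{v\ell}\le16\delta\,\lp.
\]
\end{lemma}
\begin{proof}
We choose initial seeds by the filtering method of Lin and Vitter~\cite{LV}. Let $B_v=\{w\st x_{vw}\le2\rho_v\}$. Markov's inequality gives $|B_v|\ge\wpp(v,B_v)\ge d_v/2$. Fix $\ell$, and consider the vertices $v$ with $\ex X_{v\ell}>2\rho_v$. For these, $B_v\subseteq V_\ell$, since $\ex X_{w\ell}\ge\ex X_{v\ell}-x_{vw}>0$ for $w\in B_v$. Scan them in order of increasing $\rho_v$, and select $v$ if $B_v$ is disjoint from the balls of the vertices selected so far. Each ball has size at least $|V_\ell|/(2M)$, so at most $2M$ vertices are selected. Let $Z^0_\ell$ consist of $s_\ell$ and the variables $\sigma_z$ of the selected vertices.

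Every scanned vertex $v$ has $x_{vz}\le4\rho_v$ for some selected $z$, and so $\nu_{v\ell}(Z_\ell^0)\le\ex(X_{v\ell}-X_{z\ell})^2\le4\rho_v$. Every other vertex has $\nu_{v\ell}(Z^0_\ell)\le\ex X_{v\ell}\le2\rho_v$.

Obtain $Z^{j+1}_\ell$ from $Z^j_\ell$ by adding the variable supplied by Lemma~\ref{lem:cov}, together with $Z^j_{\ell'}$ for every neighbor $\ell'$. The quantities
\[
\Phi_j=\sum_\ell|V_\ell|\sum_{v\in V_\ell}\nu_{v\ell}(Z^j_\ell)
\]
are nonnegative and nonincreasing, and $\Phi_0\le4M^2\sum_vd_v\rho_v\le8M^2\lp$. Some $j<\lceil\eta^{-2}\rceil$ has $\Phi_j-\Phi_{j+1}\le\eta^2\Phi_0$. Take $Z_\ell=Z^j_\ell$ and $Z^*_\ell=Z^{j+1}_\ell$. Their sizes are bounded by Lemma~\ref{lem:prune}. The first inequality is Lemma~\ref{lem:cov}, and the middle sum is at most $2\eta\Phi_0\le16\delta\,\lp$.
\end{proof}

Since $s_\ell\in Z_\ell$, the last constraint of the LP and \eqref{eq:dep} yield the following.

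\begin{observation}\label{obs:size}
We always have $|S_\ell|\le s_\ell$, and $\sum_\ell\ex[p_{v\ell}P_v(s_\ell)]=\pen_v$ for every $v$.
\end{observation}

\section{A Cluster-Insertion Algorithm}\label{sec:insert}
In this section only, we delete from $S_\ell$ the vertices that do not accept $\ell$, and we reset their values $p_{v\ell}$ to zero. For $p,q\in[0,1]$, define
\begin{gather*}
f(p)=(2p-1)_+,\qquad k(p)=\big(\min\{p,1-p\}-\tfrac14\big)_+,\qquad a(p)=(4p-3)_+,\\
t(p)=f(p)+k(p)=\max\{0,\ p-\tfrac14,\ 2p-1\},\\
g(p,q)=f(p)f(q)+a(p)k(q)+k(p)a(q).
\end{gather*}
For a threshold $\theta\in(1/2,3/4)$, let
\[
t_\theta(p)=\begin{cases}0&\text{if }p\le1-\theta,\\ 1/4&\text{if }1-\theta<p\le\theta,\\ \max\{1/2,\ 2p-1\}&\text{if }p>\theta.\end{cases}
\]
Then $t_\theta(p)\le p$. For uniform $\theta$, the mean of $t_\theta(p)$ is $t(p)$; the third case contributes $f(p)$ to this mean, and the second contributes $k(p)$. Finally, put
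\[
\bar t_v=\sum_\ell\ex\,t(p_{v\ell}),\qquad R_v=\max\{1/2,\ \bar t_v\},\qquad\Gamma=|\Lambda|+n.
\]

\begin{algorithm}[ht]
\caption{Round the LP solution by repeated insertion.}
\label{alg:insert}
\begin{algorithmic}
\STATE{Let $\cee$ be the clustering into singletons.}
\FOR{$\lceil\Gamma n^2/\delta\rceil$ iterations}
\STATE{Choose one of the $\Gamma$ labels and vertices uniformly at random.}
\IF{a vertex $v$ was chosen}
\STATE{With probability $R_v-\bar t_v$, let $T=\{v\}$; otherwise let $T=\emptyset$. Let $J=\emptyset$.}
\ELSE
\STATE{Let $\ell$ be the chosen label. Draw $Z_\ell$ and $S_\ell$, and draw $\theta\in(1/2,3/4)$ uniformly.}
\STATE{Put each $v\in S_\ell$ into $T$ independently with probability $t_\theta(p_{v\ell})/p_{v\ell}$.}
\STATE{Draw $Q\in\cee$ with probability proportional to $\sum_{v\in Q}a(p_{v\ell})$. If all these sums are zero, let $Q=\emptyset$.}
\STATE{Let $F=\{v\in T\st p_{v\ell}>\theta\}$ and $J=F\cup(T\cap Q)$.}
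\ENDIF
\STATE{Remove the vertices of $T$ from their clusters in $\cee$. Make $J$ a new cluster if it is nonempty, and make the vertices of $T-J$ singletons.}
\ENDFOR
\STATE{Output the cheapest clustering encountered.}
\end{algorithmic}
\end{algorithm}

The steps of Algorithm~\ref{alg:insert} have the following purposes. The set $F$ contains only vertices with $p_{v\ell}>1/2$. As in the rounding of the vertex cover LP, this controls every negative edge individually. The further removals ensure that each vertex leaves its cluster at rate at least $1/2$, so that an expensive cluster does not persist. They also cut some positive edges, and admitting $T\cap Q$ to the new cluster compensates for this.

We need two inequalities for probability vectors.

\begin{lemma}\label{lem:vectors}
Let $p$ and $q$ be nonnegative vectors, each with sum at most $1$, and write $R(p)=\max\{1/2,\sum_it(p_i)\}$. Then
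\[
\sum_if(p_i)f(q_i)\ge2\langle p,q\rangle-1\quad\text{and}\quad R(p)+R(q)-2\sum_ig(p_i,q_i)\le2-2\langle p,q\rangle.
\]
\end{lemma}
\begin{proof}
For every $i$ we have $\langle p,q\rangle\le p_iq_i+(1-p_i)(1-q_i)$, that is,
\begin{equation}\label{eq:inner}
2\langle p,q\rangle-1\le(2p_i-1)(2q_i-1).
\end{equation}
If some $p_i>1/2$, this gives the first inequality. Otherwise $\langle p,q\rangle\le1/2$ and there is nothing to prove.

Note that $R(p)=2p_i-1$ if some $p_i>3/4$, and $R(p)=1/2$ otherwise. If $R(p)=R(q)=1/2$, the second inequality follows from the first. By symmetry, we may thus assume that $p_i>3/4$. Put $b=2p_i-1$, $m=\min\{q_i,1-q_i\}$, and $k=k(q_i)$, and note that $2k\le m$. Using \eqref{eq:inner} and $g(p_i,q_i)=b(q_i-m)+(2b-1)k$, we obtain
\begin{align*}
2-2\langle p,q\rangle+2g(p_i,q_i)-R(p)&\ge1-2k-2b(m-2k)\\
&\ge1-2m+2k=\max\{1/2,\ 1-2m\}.
\end{align*}
Every coordinate of $q$ is at most $1-m$, so the last expression is at least $R(q)$.
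\end{proof}

Lemma~\ref{lem:vectors} does not apply directly to the values $p_{v\ell}$, because different labels use different seeds. We overcome this by passing to a common set of seeds. For an edge $vw$, write
\[
\bar f_{vw}=\sum_\ell\ex[f(p_{v\ell})f(p_{w\ell})],\qquad\bar g_{vw}=\sum_\ell\ex\,g(p_{v\ell},p_{w\ell}).
\]
Put
\[
\epsilon_{vw}=\kappa_{vw}+\sum_{\ell\in\Lambda_v\cap\Lambda_w}(c^\ell_{vw}+\beta_{v\ell}+\beta_{w\ell}).
\]
Lemmas~\ref{lem:prune} and~\ref{lem:seeds} give $\sum_{vw}\epsilon_{vw}\le36\delta\,\lp$. When discussing an edge $vw$, we write $A\lesssim B$ to mean $A\le B+O(\epsilon_{vw})$.

\begin{lemma}\label{lem:transfer}
Every live edge $vw$ satisfies
\[
1-\bar f_{vw}\lesssim2x_{vw}\qquad\text{and}\qquad R_v+R_w-2\bar g_{vw}\lesssim2x_{vw}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the union of the sets $Z_\ell$ over the labels accepted by $v$ or $w$. Let $\tilde p_{v\ell}=\ex[X_{v\ell}\mid Z]$ if $v$ accepts $\ell$, and $\tilde p_{v\ell}=0$ otherwise. Define $\tilde p_{w\ell}$ likewise. Lemma~\ref{lem:vectors} applies to the vectors $\tilde p_v$ and $\tilde p_w$. Since $t$ is convex and $p_{v\ell}=\ex[\tilde p_{v\ell}\mid Z_\ell]$, Jensen's inequality gives $R_v\le\ex R(\tilde p_v)$, and similarly for $w$.

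Let $\ell$ be accepted by both vertices, so that $Z_\ell\subseteq Z\subseteq Z^*_\ell$. Let $\phi$ and $\psi$ each be one of $f$, $k$, $a$, and the identity. We claim that
\begin{equation}\label{eq:stable}
\big|\ex[\phi(\tilde p_{v\ell})\psi(\tilde p_{w\ell})]-\ex[\phi(p_{v\ell})\psi(p_{w\ell})]\big|=O(\beta_{v\ell}+\beta_{w\ell}).
\end{equation}
These four functions take values in $[0,1]$, are $4$-Lipschitz, and are affine on $[0,1/4]$ and on $[3/4,1]$. Write $p=p_{v\ell}$, $D=\tilde p_{v\ell}-p$, and $\Delta\phi=\phi(p+D)-\phi(p)$. Then $\ex[D\mid Z_\ell]=0$ and
\[
\ex\big[\eta\,p(1-p)+D^2/\eta\big]\le\beta_{v\ell}.
\]
If $1/8\le p\le7/8$, then $|\Delta\phi|\le4|D|\le2\eta+2D^2/\eta$ and $p(1-p)\ge7/64$. For other $p$, the difference $\Delta\phi-\phi'(p)D$ vanishes unless $|D|>1/8$, and its absolute value is at most $8|D|$; it is therefore at most $64D^2$ in absolute value. Together, these cases give $\ex\,|\ex[\Delta\phi\mid Z_\ell]|=O(\beta_{v\ell})$. We also have $\ex(\Delta\phi)^2\le16\beta_{v\ell}$. The corresponding bounds hold for $\Delta\psi=\psi(\tilde p_{w\ell})-\psi(p_{w\ell})$. The two products in \eqref{eq:stable} differ by $\psi(p_{w\ell})\Delta\phi+\phi(p_{v\ell})\Delta\psi+\Delta\phi\Delta\psi$, and the claim follows.

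For a label that is not accepted by both vertices, the two products are zero. Hence $\bar f_{vw}$ and $\bar g_{vw}$ change by $O(\epsilon_{vw})$ when $p$ is replaced by $\tilde p$. Moreover, Lemma~\ref{lem:prune}, the definition of $c^\ell_{vw}$, and \eqref{eq:stable} give
\[
y_{vw}\lesssim\sum_\ell\ex[p_{v\ell}p_{w\ell}]\lesssim\ex\langle\tilde p_v,\tilde p_w\rangle.
\]
Taking expectations in Lemma~\ref{lem:vectors} completes the proof.
\end{proof}

\begin{theorem}\label{thm:two}
Under Assumption~\ref{asu:main}, the output of Algorithm~\ref{alg:insert} has expected cost at most $(2+O(\delta))\lp+\delta\,\opt$. Consequently, for every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that returns a clustering of expected cost at most $(2+\epsilon)\opt$.
\end{theorem}
\begin{proof}
We use the potential $\Psi(\cee)=2\cost(\cee)-\base(\cee)$, which counts the base cost once and all other costs twice. Fix the clustering $\cee$ at the start of an iteration, and let $\cee'$ be the clustering at its end. We will prove that
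\begin{equation}\label{eq:drift}
\cost(\cee)+\Gamma\,\ex[\Psi(\cee')-\Psi(\cee)]\le(2+O(\delta))\lp.
\end{equation}
The potential is nonnegative and initially at most $n^2/2$. Averaging \eqref{eq:drift} over the iterations thus bounds the expected average cost by $(2+O(\delta))\lp+\delta/2$. Since $\opt\ge1/2$, this gives the first claim, and the second follows by taking the expectation over the labels.

The \emph{rate} of an event is $\Gamma$ times its probability in this iteration. The event $v\in T$ has rate $R_v$. For an edge $vw$, let $I_{vw}$ be the indicator that $v$ and $w$ share a cluster of $\cee$, and let $D_{vw}$ be $\Gamma$ times its expected change. Put $h_{vw}=\wpp_{vw}+\wmm_{vw}-1\ge0$. We drop the subscripts when the edge is clear. The edge contributes
\begin{equation}\label{eq:edge}
\wpp(1-I-D)+(1-\wpp)(I+D)+h(I+2D)
\end{equation}
to the left side of \eqref{eq:drift}, and it contributes $\wpp x+(1-\wpp)y+hy$ to $\lp$. Let $A$ be the rate of $v,w\in T$, and let $B\le A$ be the rate of $v,w\in J$. Then
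\begin{equation}\label{eq:D}
D=B\quad\text{if }I=0,\qquad\qquad D=A+B-R_v-R_w\quad\text{if }I=1.
\end{equation}

\textbf{Penalties.} Suppose that $v$ pays $P$ in $\cee$. If $v\notin T$, its cluster does not grow. If $v\in T$, it stops paying $P$, and afterwards it is a singleton or lies in a subset of $S_\ell$. By Observation~\ref{obs:size}, its contribution to \eqref{eq:drift} is at most $P+2(\pen_v-R_vP)\le2\,\pen_v$.

\textbf{Excess negative weights.} We show that $I+2D\le2y$. Since $h$ is unbounded, we allow no error term here. From $(X_{v\ell}+X_{w\ell}-1)_+=X_{v\ell}X_{w\ell}$ and Jensen's inequality, we get
\begin{equation}\label{eq:frechet}
\sum_\ell\ex(p_{v\ell}+p_{w\ell}-1)_+\le y.
\end{equation}
Condition on the chosen label $\ell$ and on $Z_\ell$, and let $p\ge q$ be the two values $p_{v\ell},p_{w\ell}$. By \eqref{eq:dep}, the probability that $v,w\in T$ given $\theta$ is at most $t_\theta(p)t_\theta(q)$.

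If $p>3/4$, then $\Pr(v,w\in T)\le t(q)\le(p+q-1)_+$. If $p\le3/4$, then $t_\theta(p),t_\theta(q)\le1/2$, so $\Pr(v,w\in T)\le t(q)/2$. In both cases,
\[
2\Pr(v,w\in T)\le\tfrac12\big(t(p)+t(q)\big)+(p+q-1)_+.
\]
By \eqref{eq:frechet}, $2A\le(R_v+R_w)/2+y$. When $I=1$, it follows from \eqref{eq:D} that $D\le y-(R_v+R_w)/2\le y-1/2$, as required.

When $I=0$, it suffices by \eqref{eq:D} and \eqref{eq:frechet} to show that $\Pr(v,w\in J)\le(p+q-1)_+$. For $p>3/4$ we have just done so. Suppose that $p\le3/4$. At most one endpoint is in $Q$, so $v,w\in J$ requires one endpoint to be in $F$ and both to be in $T$. This forces $1-q<\theta<p$, which has probability at most $4(p+q-1)_+$. Given $\theta$, both endpoints lie in $T$ with probability at most $1/4$. This proves the bound.

\textbf{Base weights.} Here we move charge between edges. Given $\ell$ and $Z_\ell$, let $\pi_{w\ell}$ be the probability that $w\in Q$. Define
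\begin{gather*}
\xi_{vw}=\sum_\ell\ex\big[a(p_{v\ell})k(p_{w\ell})\pi_{w\ell}+a(p_{w\ell})k(p_{v\ell})\pi_{v\ell}\big],\\
\lambda_{vw}=I_{vw}(\bar g_{vw}-\bar f_{vw})-\xi_{vw}.
\end{gather*}
Note that $0\le\xi\le\bar g-\bar f$. With the convention $I_{ww}=1$, the rule for choosing $Q$ gives $\sum_{v\in V}a(p_{v\ell})(I_{vw}-\pi_{w\ell})=0$ for each $w$. Multiply by $k(p_{w\ell})$, take expectations, and sum over $w$ and $\ell$. The terms with $v=w$ vanish because $a(p)k(p)=0$, and we obtain
\begin{equation}\label{eq:balance}
\sum_{vw}\lambda_{vw}=0.
\end{equation}
We claim that every edge satisfies
\begin{equation}\label{eq:base}
1-I-D\lesssim2x+\lambda\qquad\text{and}\qquad I+D\lesssim2y+\lambda.
\end{equation}
The endpoints of a dead edge never share a cluster. Such an edge has $I=D=\lambda=0$, and \eqref{eq:base} follows from Lemma~\ref{lem:prune}. For a live edge, we first show that
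\begin{equation}\label{eq:AB}
\bar g\lesssim A,\qquad\bar f+\xi\lesssim B,\qquad B\le A\lesssim y.
\end{equation}
The last bound holds because $A\le\sum_\ell\ex[p_{v\ell}p_{w\ell}]\lesssim y$. For the first two, we may pretend that $v$ and $w$ enter $S_\ell$ independently given $Z_\ell$. Indeed, the other random choices are independent of $S_\ell$ given $Z_\ell$, so this changes $A$ and $B$ by at most $\sum_\ell c^\ell_{vw}$.

Condition on $\ell$ and $Z_\ell$. The probabilities of $v\in F$ and of $w\in F$ given $\theta$ are both nonincreasing in $\theta$. Hence $v,w\in F$ with probability at least $f(p_{v\ell})f(p_{w\ell})$. If $a(p_{v\ell})>0$, then for every $\theta$ we have $v\in F$ with probability $f(p_{v\ell})\ge a(p_{v\ell})$. So the event that $v\in F$ and $w\in T-F$ has probability at least $a(p_{v\ell})k(p_{w\ell})$. Given this event, $w\in J$ with probability $\pi_{w\ell}$. The same holds with $v$ and $w$ exchanged. The three events are disjoint, and \eqref{eq:AB} follows.

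\caze{1}{$I=0$.} Here $D=B$ and $\lambda=-\xi$. By \eqref{eq:AB} and Lemma~\ref{lem:transfer},
\[
1-D\lesssim1-\bar f-\xi\lesssim2x+\lambda\qquad\text{and}\qquad D-\lambda\le B+\bar g\lesssim2y.
\]

\caze{2}{$I=1$.} Here $\lambda=\bar g-\bar f-\xi\ge0$, and so $\bar g-\lambda\lesssim B$. By \eqref{eq:D}, \eqref{eq:AB}, Lemma~\ref{lem:transfer}, and $R_v+R_w\ge1$,
\[
-D\lesssim R_v+R_w-2\bar g+\lambda\lesssim2x+\lambda\qquad\text{and}\qquad1+D\le A+B\lesssim2y.
\]

This proves \eqref{eq:base}. In total, the contribution \eqref{eq:edge} of an edge is at most
\[
2(\wpp_{vw}x_{vw}+\wmm_{vw}y_{vw})+\lambda_{vw}+O(\epsilon_{vw}).
\]
Summing over the edges, using \eqref{eq:balance}, and adding the penalties gives \eqref{eq:drift}.
\end{proof}

The LP has size $n^{O(r)}$, where $r$ depends only on $\epsilon$. The exponent of the running time is therefore independent of the weights and the size bounds. Our bound on $r$ is very large, and we have not tried to optimize it.

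\section{A Pivoting Algorithm for Bounded Negative Weights}\label{sec:pivot}
We now round the same LP solution within a factor of $5/3+\epsilon$, under the following hypothesis. Infinite penalties are still allowed.

\begin{assumption}\label{asu:bounded}
Assumption~\ref{asu:main} holds, and $\wmm_e\le\tau$ for every edge $e$, where $\tau\ge1$ is a constant.
\end{assumption}

Following~\cite{CLLN,clusterLP}, we take the better of a clustering obtained by sampling, in the manner of Kleinberg and Tardos~\cite{KT}, and one obtained by pivoting. We analyze the pivoting through edge budgets~\cite{clusterLP} and triangles~\cite{ACN}. Our pivot rule ignores vertices that are unlikely to share the pivot's cluster, and this is what controls the penalties. In this section $S_\ell$ is the full sample of Section~\ref{sec:lp}.

Call an edge $e$ \emph{short} if $y_e\ge1/3$. Given the set $U$ of unclustered vertices and a pivot $u\in U$, let $W_u$ be the set of $v\in U-\{u\}$ for which $uv$ is short. For $v\in W_u$, let $Y_v$ be the indicator of $\sigma_v=\sigma_u$. Start with the seeds $Z=\{\sigma_u\}\cup\{s_\ell\st\ell\in\Lambda_u\}$, for which $\nu_v(Z)\le x_{uv}y_{uv}$. Repeatedly add the variable supplied by Lemma~\ref{lem:cov}, with $\eta=\delta$. Stop when the next addition would decrease $\sum_v\nu_v(Z)$ by at most $\delta^2$ times its initial value, which happens within $\lceil\delta^{-2}\rceil$ steps. Let $S^u$ be a sample of $Y$ with these seeds, or $\emptyset$ if $W_u=\emptyset$. By Lemma~\ref{lem:cov}, its errors satisfy
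\begin{equation}\label{eq:piverr}
\sum_{vw}c^u_{vw}\le2\delta|W_u|\sum_{v\in W_u}x_{uv}y_{uv}.
\end{equation}

\begin{algorithm}[ht]
\caption{Round the LP solution by sampling and by pivoting.}
\label{alg:pivot}
\begin{algorithmic}
\STATE{Let $U=V$ and $\cee_1=\emptyset$.}
\WHILE{$U\ne\emptyset$}
\STATE{Choose one of the $\Gamma$ labels and vertices uniformly at random.}
\STATE{For a label $\ell$, draw $S=S_\ell$. For a vertex $v$, let $S=\{v\}$ with probability $\Pr(\sigma_v=\bot_v)$, and let $S=\emptyset$ otherwise.}
\STATE{Add $S\cap U$ to $\cee_1$ if it is nonempty, and let $U=U-S$.}
\ENDWHILE
\STATE{Let $U=V$ and $\cee_2=\emptyset$.}
\WHILE{$U\ne\emptyset$}
\STATE{Choose $u\in U$ uniformly at random, and draw $S^u$.}
\STATE{Add $\{u\}\cup S^u$ to $\cee_2$, and remove its vertices from $U$.}
\ENDWHILE
\STATE{Output the cheaper of $\cee_1$ and $\cee_2$.}
\end{algorithmic}
\end{algorithm}

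The budgets are given by the increasing functions
\[
b^+(x)=5x-\frac{4x}{1+x}=x+\frac{4x^2}{1+x},\qquad b^-(y)=5y-\frac{2y}{2-y}\ge3y,
\]
both of which are at most $3$ on $[0,1]$. We first consider an \emph{ideal} pivot step on a triangle. It draws the labels of the three vertices from the LP solution, and a vertex joins the pivot if they have the same label and the edge between them is short. Number the edges $1,2,3$. When the pivot is the vertex opposite edge $i$, let $E_i$ be the probability that at least one endpoint of edge $i$ joins, and let $C_i$ be the probability that exactly one does. Put
\[
\Delta_i^+=C_i-b^+(x_i)E_i,\qquad\Delta_i^-=E_i-C_i-b^-(y_i)E_i.
\]

\begin{lemma}\label{lem:triangle}
Every triangle satisfies $\sum_{i=1}^3(\wpp_i\Delta_i^++\wmm_i\Delta_i^-)\le0$.
\end{lemma}
\begin{proof}
We have $E_i-C_i\le y_i$, and either $E_i=0$ or $E_i\ge1/3$. Hence $\Delta^-_i\le0$. As $\wmm_i\ge1-\wpp_i$, the $i$th summand is at most $\max\{\Delta_i^+,\Delta_i^-\}$. It thus suffices to give each edge an arbitrary sign, to let $\Delta_i$ be the corresponding quantity, and to show that $\Delta_1+\Delta_2+\Delta_3\le0$.

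Since $b^+(1/2)>1$, we can have $\Delta_i>0$ only if edge $i$ is positive and $x_i<1/2$. We may assume that $\Delta_1>0$. Then edge $1$ is short and $E_1>0$, so some other edge, say edge $2$, is short as well.

\caze{1}{Edge $3$ is short.} Now $C_i\le x_i$ for each $i$, and $E_i\ge y_j$ for $j\ne i$. It suffices to show that $\Delta_1+\Delta_j\le0$ for $j=2,3$. If edge $j$ is positive, then
\begin{align*}
\Delta_1+\Delta_j&\le x_1-y_jb^+(x_1)+x_j-y_1b^+(x_j)=2x_1x_j-\frac{4y_jx_1^2}{1+x_1}-\frac{4y_1x_j^2}{1+x_j}\\
&\le x_1x_j\left(2-8\sqrt{\frac{y_1}{1+x_1}\cdot\frac{y_j}{1+x_j}}\right)\le x_1x_j\left(2-\frac8{\sqrt{15}}\right)\le0,
\end{align*}
where we used $x_1\le1/2$ and $x_j\le2/3$. If edge $j$ is negative, then $\Delta_j\le y_j-3y_jy_1$. Using $y_j\ge1/3$ and $x_1<1/2$, we get
\[
\Delta_1+\Delta_j\le x_1-y_j\big(b^+(x_1)+2-3x_1\big)\le\frac13\left(x_1+\frac{4x_1}{1+x_1}-2\right)<0.
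\]

\caze{2}{Edge $3$ is not short.} Now $\Delta_3\le0$ and $\Delta_1=y_2(1-b^+(x_1))\le y_1y_2$. If edge $2$ is negative, then $\Delta_2\le-3y_1y_2$ and we are done. Suppose that it is positive, so that $\Delta_2=y_1(1-b^+(x_2))$, and put $\omega=y_1+y_2$. The tangent to the convex function $b^+$ at $1/3$ gives $1-b^+(x_i)\le(11y_i-6)/4$. Hence
\[
\Delta_1+\Delta_2\le\frac{22y_1y_2-6\omega}4\le\frac{\omega(11\omega-12)}8.
\]
We may therefore assume that $\omega>1$. From $1\ge E_3\ge\omega-y_3$ we get $E_3\ge2/3$ and $\omega\le1+y_3\le4/3$. Thus $11\omega-12\le8(\omega-1)\le8y_3$, and so $\Delta_1+\Delta_2\le4y_3/3\le4/9$.

If edge $3$ is positive, then $b^+(x_3)\ge26/15$ gives $\Delta_3\le-\frac{11}{15}E_3\le-\frac{22}{45}<-\frac49$. If it is negative, then $b^-(y_3)\ge19y_3/5$ gives $\Delta_3\le y_3-\frac{38}{15}y_3\le-\frac43y_3$.
\end{proof}

\begin{theorem}\label{thm:fivethirds}
Under Assumption~\ref{asu:bounded}, the output of Algorithm~\ref{alg:pivot} has expected cost at most $(5/3+O(\tau\delta))\lp$. Consequently, for all fixed $\tau$ and $\epsilon>0$, a clustering of expected cost at most $(5/3+\epsilon)\opt$ can be found in expected polynomial time.
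\end{theorem}
\begin{proof}
\textbf{The cost of $\cee_1$.} In the first loop, each vertex lies in $S$ with probability exactly $1/\Gamma$, so the expected number of iterations is at most $\Gamma n$. Both $v$ and $w$ lie in $S$ with probability $\hat y_{vw}/\Gamma$, where $|\hat y_{vw}-y_{vw}|\le\sum_\ell c^\ell_{vw}$. Considering the first set that contains either of them, we see that they share a cluster with probability $\hat y_{vw}/(2-\hat y_{vw})$. The cluster of $v$ is a subset of the first set containing $v$, so by Observation~\ref{obs:size} its expected penalty is at most $\pen_v$. The function $y/(2-y)$ is $2$-Lipschitz on $[0,1]$, and Lemma~\ref{lem:seeds} yields
\begin{equation}\label{eq:C1}
\ex\cost(\cee_1)\le\sum_e\left(\wpp_e\frac{2x_e}{1+x_e}+\wmm_e\frac{y_e}{2-y_e}\right)+\sum_v\pen_v+O(\tau\delta)\lp.
\end{equation}

\textbf{The cost of $\cee_2$.} Give each edge the budget $b_e=\wpp_eb^+(x_e)+\wmm_eb^-(y_e)$, and give each vertex the budget $3\,\pen_v$. A vertex incurs its cost and releases its budget when it is clustered. An edge does so when its first endpoint is clustered. Fix $U$, and sum the expected costs and released budgets over all pivots $u\in U$. Let $H$ be the resulting total of released edge budgets.

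Let $s=s_{\sigma_u}$, with $s=1$ if $\sigma_u=\bot_u$. This value is determined by the seeds, and the last constraint of the LP and \eqref{eq:dep} give $|\{u\}\cup S^u|\le s$. So a vertex $v\in\{u\}\cup W_u$ incurs expected penalty at most $\ex[\mathbf 1_{\sigma_v=\sigma_u}P_v(s)]\le\pen_v$. It releases $3\,\pen_v$ with probability at least $1/3$, which covers this.

An edge $uv$ at the pivot releases its whole budget. If it is short, its expected cost is $\wpp_{uv}x_{uv}+\wmm_{uv}y_{uv}$. Otherwise its cost is $\wpp_{uv}$, and $b^+(x_{uv})>1$. In both cases the cost is at most $b_{uv}$.

The remaining terms group into triangles. For ideal pivot steps, Lemma~\ref{lem:triangle} shows that their cost is at most their released budget. The actual step has the same marginals as the ideal one, and the probability that both $v$ and $w$ join $u$ differs only when $v,w\in W_u$, by at most $c^u_{vw}$. So the total cost exceeds the total released budget by at most $O(\tau)\sum_u\sum_{vw}c^u_{vw}$.

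A vertex $u$ joins each pivot in $W_u$ with probability at least $1/3$. Hence an edge $uv$ within $U$ contributes at least $b_{uv}\max\{|W_u|,|W_v|\}/3$ to $H$. Also, $x_{uv}y_{uv}\le\min\{x_{uv},y_{uv}\}\le b_{uv}$. By \eqref{eq:piverr}, $\sum_u\sum_{vw}c^u_{vw}\le12\delta H$. Thus the expected cost of each iteration is at most $1+O(\tau\delta)$ times its expected released budget. Every budget is released once, and the budgets total at most $5\,\lp$, so
\begin{equation}\label{eq:C2}
\ex\cost(\cee_2)\le\sum_eb_e+3\sum_v\pen_v+O(\tau\delta)\lp.
\end{equation}

Add $2/3$ of \eqref{eq:C1} to $1/3$ of \eqref{eq:C2}. By the definitions of $b^+$ and $b^-$, the right side is $(5/3+O(\tau\delta))\lp$. The last claim follows from Lemma~\ref{lem:labels} by taking $\delta$ to be a sufficiently small multiple of $\epsilon/\tau$.
\end{proof}

We remark that the cluster LP, which covers each vertex exactly once by fractionally chosen clusters, could not replace our relaxation in Theorem~\ref{thm:fivethirds}. Consider an all-positive unweighted graph on $K+2$ vertices with hard size bound $K+1$. Giving weight $1/(K+1)$ to every set of $K+1$ vertices costs $(K+2)/2$, while $\opt=K+1$, so the integrality gap tends to $2$. That solution violates the inequality $C_i\le x_i$ used in Lemma~\ref{lem:triangle}.

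\end{document}
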